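# Decentralization Is Harder Than Delay: Restricted Dynamic Regret with Bounded Messages in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO) under the restricted dynamic regret, whose comparators are the per-round minimizers of the global loss. Wan (2025) reduces D-OCO to online learning with a delay of about $\Delta=\rho^{-1/2}$, where $\rho$ is the spectral gap. For $n$ learners, $T$ rounds, and a path-length budget $1\le C\le T/\Delta$, this gives an $\tilde O(n\sqrt{T\Delta C})$ bound. Delay cannot explain this bound, because a learner that receives whole loss functions $\Delta$ rounds late attains $O(n\Delta C)$ whenever the minimizers are unique. We prove that the bound is nevertheless optimal up to logarithmic factors. For strongly convex losses, we show that the minimax rate is $\tilde\Theta(nT^{1/4}(\Delta C)^{3/4})$, which the reduction cannot attain with any deterministic base algorithm. If the losses are also smooth with condition number $\kappa$, the rate is the smaller of this and $\tilde\Theta(n\kappa^{1/4}\Delta C)$. The lower bounds hold on cycle-like networks, for all randomized algorithms with $B$-bit messages, once the dimension exceeds $\mathrm{poly}(T)\log(nBT)$. They allow each learner to know its local losses completely. The upper bounds hold on every network with one gossip step per round, and use proximal or gradient steps on stored local losses.

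**Keywords:** Online Convex Optimization, Decentralized Optimization, Dynamic Regret, Lower Bounds, Communication Complexity

## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the vertices of an undirected graph $\mathcal G=([n],E)$. In round $t\in[T]$, learner $i$ chooses $\mathbf x_i(t)$ from a convex set $\mathcal K\subseteq\mathbb R^d$, receives a convex function $f_{t,i}$, and exchanges one message with each neighbor. The usual exchange is a gossip step with a matrix $P$ of spectral gap $\rho$. Every learner is evaluated on the global loss $f_t=\sum_{j}f_{t,j}$. Much of the literature on changing environments uses the restricted dynamic regret and the path-length of the minimizers:

$$\mathrm{RDR}(T,i)=\sum_{t=1}^T\big(f_t(\mathbf x_i(t))-f_t(\mathbf x^*(t))\big),\qquad P_T^*=\sum_{t=2}^T\|\mathbf x^*(t)-\mathbf x^*(t-1)\|.$$

Here $\mathbf x^*(t)$ is the unique minimizer of $f_t$ over $\mathcal K$, and $\|\cdot\|$ is the Euclidean norm.

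Wan (2025) gives a black-box reduction from D-OCO to online convex optimization (OCO) with delayed feedback. It yields $\tilde O(n\rho^{-1/4}\sqrt{T(1+P_T)})$ regret against every comparator sequence of path-length $P_T$, and he proves a nearly matching lower bound. He also notes that the upper bound improves on Shahrampour and Jadbabaie (2018) for the restricted dynamic regret. However, his lower bound does not cover that metric, since it controls the path-length of the comparators and not that of the minimizers.

In fact, no argument based on delay alone can fill this gap. Suppose that the local losses are $G$-Lipschitz, that $\mathcal K$ has diameter at most $D$, and that $f_t$ becomes known after $c$ rounds. Playing the latest known minimizer, as Yang et al. (2016) do for $c=1$, gives

$$\mathrm{RDR}(T,i)\le nGcD+nG\sum_{t>c}\|\mathbf x^*(t-c)-\mathbf x^*(t)\|\le nGc\,(D+P_T^*).\tag{1}$$

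With unlimited messages, the learners achieve (1) with $c=\mathrm{diam}(\mathcal G)+1$ by forwarding their functions. If D-OCO were only as hard as delayed OCO, the dependence on $T$ could therefore be removed entirely.

In this paper, we determine how much of it can be removed when messages have bounded length. Let the local losses be $\alpha$-strongly convex and $\beta$-smooth, where $\alpha=0$ and $\beta=\infty$ are allowed. Write $\kappa=\beta/\alpha$ and $\Delta=\rho^{-1/2}$, and suppose $P_T^*\le C$ with $C\ge D$. On the clustered cycles of Section 3.2, in sufficiently high dimension, the minimax restricted dynamic regret is

$$\tilde\Theta\left(nG\min\left\{DT,\ \sqrt{DT\Delta C},\ \Big(\frac{GT}{\alpha}\Big)^{1/4}(\Delta C)^{3/4},\ \kappa^{1/4}\Delta C\right\}\right).\tag{2}$$

The notation hides polylogarithmic factors in $n$, $d$, $T$ and, when $\alpha>0$, in $G/(\alpha D)$. The upper bound holds on every network and in every dimension.

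**Table 1:** Restricted dynamic regret on clustered cycles in high dimension, for $G=D=1$ and $1\le C\le T/\Delta$. The last two rows take $\alpha=1$.

| $f_{t,i}$ | Unlimited messages, by (1) | Bounded messages, Theorems 1 and 3 |
|---|---|---|
| convex | $O(n\Delta C)$ | $\tilde\Theta(n\sqrt{T\Delta C})$ |
| strongly convex | $O(n\Delta C)$ | $\tilde\Theta(nT^{1/4}(\Delta C)^{3/4})$ |
| strongly convex and smooth | $O(n\Delta C)$ | $\tilde\Theta(n\min\{T^{1/4}(\Delta C)^{3/4},\kappa^{1/4}\Delta C\})$ |

Table 1 summarizes the consequences. For convex losses, Wan's bound is nearly optimal even for the restricted metric, and even for learners that use their entire local functions. For strongly convex losses, a polynomial dependence on $T$ remains, with exponent $1/4$. We attain this exponent without knowing $P_T^*$, and show that Wan's reduction with a deterministic base algorithm cannot go below $1/3$. With smoothness as well, the best coefficient of the path-length is $n\kappa^{1/4}\rho^{-1/2}$ up to logarithmic factors.

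## 2. Related Work

We discuss dynamic regret first, and then the work on communication from which our lower bound borrows.

### 2.1. Dynamic Regret of OCO and D-OCO

Zinkevich (2003) introduces dynamic regret, and Zhang et al. (2018) establish the optimal rate $\sqrt{T(1+P_T)}$ against arbitrary comparators. For strongly convex losses, Baby and Wang (2022) obtain bounds that scale as $T^{1/3}$ times the $2/3$ power of the total variation of the comparators. For the restricted metric, $O(1+P_T^*)$ is possible with full information (Yang et al., 2016), or with gradients of smooth and strongly convex losses (Mokhtari et al., 2016).

In D-OCO, the restricted metric is studied by Shahrampour and Jadbabaie (2018). Eshraghi and Liang (2022) obtain $O(1+P_T^*)$ for smooth and strongly convex losses, using $O(\rho^{-1}\log t)$ gossip steps in round $t$. Our lower bound shows that smoothness cannot be dropped from dimension-free bounds of this form with one exchange per round. Wan (2025) handles arbitrary comparators, and leaves the strongly convex dynamic regret for future work. We treat its restricted version.

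The D-OCO lower bounds that we know of proceed by forcing a delay on one learner. They include those for static regret (Wan et al., 2024), dynamic regret (Wan, 2025), feedback delays (Qiu et al., 2026a), exp-concave losses (Qiu et al., 2026b), and compressed communication (Yang et al., 2026). By (1), a delay of order $\rho^{-1/2}$ cannot produce the rates in Table 1.

### 2.2. Communication Lower Bounds

For offline optimization, Arjevani and Shamir (2015) divide the links of a chain-structured function between two machines. Scaman et al. (2017, 2018) place such pieces far apart in a network. Their multi-round lower bounds impose span-type restrictions on the algorithm. We use the same alternating arrangement, but make every link a random lookup table. The analysis then follows the round-by-round method for pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). Encoding a large table as a maximum over nearly orthogonal vectors also appears in Feldman (2016).

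An offline bound on the optimality gap would not suffice here. Our adversary also changes the losses over time, charging for each undiscovered pointer while leaving the minimizer fixed.

## 3. Main Results

We state the model, the lower bound, and the algorithm, and then compare the resulting rates with those of the black-box reduction. Proofs are given in the appendices.

### 3.1. Assumptions

**Assumption 1** *The set $\mathcal K$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.*

**Assumption 2** *Each $f_{t,i}:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth, and its subgradients at points of $\mathcal K$ have norm at most $G$. Each $f_t$ has a unique minimizer over $\mathcal K$. The parameters satisfy $0\le\alpha\le\beta\le\infty$, $\beta>0$, and $\alpha D\le G$.*

**Assumption 3** *The matrix $P$ is symmetric, doubly stochastic, positive semidefinite, and supported on $\mathcal G$, with $\rho=1-\sigma_2(P)>0$.*

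**Assumption 4** *After playing in round $t$, learner $i$ sees all of $f_{t,i}$ and sends a string of $B$ bits to each neighbor. Local computation and memory are unlimited, and randomness may be shared.*

The value $\beta=\infty$ means that no smoothness is required. The condition $\alpha D\le G$ is a normalization, since $\alpha\,\mathrm{diam}(\mathcal K)\le2G$ always holds. Assumption 4 covers gossip steps carried out in finite precision. By (1), some restriction on messages is necessary for our lower bound.

Let $H=G/\alpha\ge D$ and $\kappa=\beta/\alpha$, both infinite if $\alpha=0$. For $\Delta\ge1$ and $C\ge D$, define

$$\mu=\min\left\{\frac{DT}{\Delta C},\ \sqrt{\frac{HT}{\Delta C}},\ \sqrt\kappa\right\},\qquad \Psi(\Delta,C)=\min\{DT,\ \Delta C\sqrt\mu\}.\tag{3}$$

Then $\Psi$ is the minimum in (2). If $\Delta C\ge DT$, we have $\Psi=DT$. If $\Delta C\le DT$, we have $1\le\mu\le T$ and $\Psi=\Delta C\sqrt\mu$.

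### 3.2. Our Lower Bound

The adversary hides a minimizer of norm about $\delta$ in $m$ layers of coordinates. Each layer encodes a pointer, and the next pointer is found by looking up the current one in a random table. Two distant groups of learners hold the odd and the even tables. The tables are too large to transmit, so the network can follow only one pointer every $\Delta$ rounds.

While the $k$-th pointer is known to only one group, that group receives an extra loss term, which we call a probe. The probe penalizes errors in layer $k$ and vanishes at the minimizer. It does not move the minimizer, and it tells its recipients nothing new. However, it costs a learner in the other group about $nG\delta/\sqrt m$ per round.

Over $m\Delta$ rounds, the regret is thus about $nG\Delta\sqrt m$ per unit of path-length. The three terms of $\mu$ are the limits on $m$ imposed by the diameter, the strong convexity, and the smoothness.

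**Theorem 1** *Suppose that $\mathcal G$ contains two vertex sets $\mathcal V_1,\mathcal V_2$ of equal size at least $n/4$, at distance at least $\Delta$ from each other, where $\Delta\ge1$ is an integer. Let $G,D,\alpha,\beta$ be as in Assumption 2, let $C\ge D$, and let*

$$d\ge c_0\lceil\mu\rceil^3\ln(nBT)$$

*for a universal constant $c_0$. There is a set $\mathcal K$ satisfying Assumption 1 with the following property. For every randomized algorithm satisfying Assumption 4 and every $i\in\mathcal V_2$, some fixed sequence of losses satisfies Assumption 2, $P_T^*\le C$, and*

$$\mathbb E[\mathrm{RDR}(T,i)]\ge2^{-18}\,nG\,\Psi(\Delta,C).$$

*If $\beta=\infty$, then $\mathcal K$ is the centered ball of diameter $D$. Otherwise, it is a product of balls contained in that ball.*

To express this bound through $\rho$, let $n$ be any multiple of $4\Delta$. A *clustered cycle* consists of $4\Delta$ equal clusters arranged in a ring, with all edges inside a cluster and between adjacent clusters. Each row of $P$ spreads weight $1/2$ uniformly over its own cluster and $1/4$ over each adjacent cluster.

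The nonzero eigenvalues of $P$ have the form $\cos^2(\pi j/(4\Delta))$. Hence Assumption 3 holds with $\rho=\sin^2(\pi/(4\Delta))$, and $\rho^{-1/2}/2\le\Delta\le\rho^{-1/2}$. Two opposite arcs of $\Delta$ clusters serve as $\mathcal V_1$ and $\mathcal V_2$. The case $n=4\Delta$ is the ordinary cycle.

**Remark 1** The required dimension is only logarithmic in $B$. The theorem therefore applies to messages of any length polynomial in $d$, including messages that carry Hessians. We have not optimized the factor $\lceil\mu\rceil^3$.

### 3.3. Our Algorithm for Strongly Convex Losses

Let $\alpha>0$. With about $k$ network-wide averaging operations, the learners can locate a past minimizer to accuracy $H/k$. By then it is about $k\Delta$ rounds old, so playing it could cost $nGk\Delta$ per unit of path-length. We instead use it as an *anchor* for an online algorithm that sees recent gradients. This replaces $k$ by $\sqrt k$.

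Set

$$\Gamma=4ndTH/D,\qquad \xi=\Gamma^{-4},\qquad \Lambda=\lceil3\ln\Gamma\rceil.$$

When $\alpha=0$, which arises only in Theorem 3, we use $\Gamma=4ndT$. The first ingredient lets all learners maintain identical copies of the shared variables.

**Lemma 1** *Under Assumption 3, suppose that learner $i$ holds $\mathbf y_i$ with $\|\mathbf y_i\|\le Y$, where $Y$ is known. In $L=O(\rho^{-1/2}\Lambda)$ gossip steps with messages of $O(d\log(\Gamma L))$ bits, all learners can compute the same vector, which lies within $\xi Y$ of $\frac1n\sum_i\mathbf y_i$.*

We refer to this procedure as an averaging call. The second ingredient computes anchors by accelerated gradient descent. For nonsmooth losses we apply it to Moreau envelopes, as suggested by Arjevani and Shamir (2015). Define $e_k=H/k$ if $k<\sqrt\kappa$, and $e_k=0$ otherwise.

**Lemma 2** *Under Assumptions 1–3 with $\alpha>0$, let $k\in[T]$. Learners that have stored $f_{t,1},\dots,f_{t,n}$ can use $k\Lambda$ averaging calls to compute a common point $\mathbf p\in\mathcal K$ with $\|\mathbf p-\mathbf x^*(t)\|\le e_k+D/T$.*

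The third ingredient is a mirror descent update whose regret is linear in both the distance from the anchor and the path-length. Its regularizer and penalty term are those of Jacobsen and Cutkosky (2022). Given $\mathbf p\in\mathcal K$ and an integer $R\ge1$, let

$$\psi(\mathbf x)=\int_0^{\|\mathbf x-\mathbf p\|}\ln(1+rT/D)\,dr,$$

and let $B_\psi$ be its Bregman divergence. Starting from $\mathbf x_1=\mathbf p$, update

$$\mathbf x_{j+1}=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\left\{\frac{\langle\mathbf g_j,\mathbf x\rangle}{\sqrt R}+\frac{\|\mathbf x-\mathbf p\|}{R}+B_\psi(\mathbf x,\mathbf x_j)\right\}.\tag{4}$$

**Lemma 3** *Run (4) for at most $R$ steps with $\|\mathbf g_j\|\le1$. If the comparators $\mathbf u_j\in\mathcal K$ have path-length at most $Q$ and satisfy $\|\mathbf u_j-\mathbf p\|\le U$, then*

$$\sum_j\langle\mathbf g_j,\mathbf x_j-\mathbf u_j\rangle\le\Lambda\sqrt R\,(U+Q+D/T).$$

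Algorithm 1 combines these ingredients, with one expert for each accuracy level $k$ in a set $\mathcal J$. Like Wan (2025), it keeps the decision fixed within a block. It absorbs the resulting delay by treating odd and even blocks separately (Weinberger and Ordentlich, 2002; Joulani et al., 2013).

---

**Algorithm 1** Anchored Decentralized Mirror Descent

**Input:** a nonempty set $\mathcal J\subseteq[T]$, of size $J$.

Form $Z=\lfloor T/(2L)\rfloor$ blocks of $2L$ rounds, and play $\mathbf 0$ in any leftover rounds. For each $k\in\mathcal J$, group the blocks into $k$-epochs of $R_k=Jk\Lambda$ blocks. The first $k$-epoch has anchor $\mathbf 0$. In block $z$, every learner does the following.

1. For each $k$, if $z$ is one of the first two blocks of a $k$-epoch, let $\mathbf x^k(z)$ be its anchor. Otherwise, apply (4) to $\mathbf x^k(z-2)$ with that anchor, $R=R_k$, and $\mathbf g=\nabla\ell_{z-2}(\mathbf x^k(z-2))/(3G)$.
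2. Play $\mathbf x(z)=\sum_kw_k\mathbf x^k(z)$ throughout the block. The weights sum to one and satisfy
$$w_k\propto\exp\Big(-\frac{\alpha}{9G^2}\sum_{z'<z,\ z'\equiv z\ (\mathrm{mod}\ 2)}\ell_{z'}(\mathbf x^k(z'))\Big).$$
3. If $z\ge2$, use the first $L$ rounds for an averaging call. Each learner inputs the mean of its local subgradients at $\mathbf x(z-1)$ over block $z-1$. With the output $\hat{\mathbf g}(z-1)$, define
$$\ell_{z-1}(\mathbf x)=\langle\hat{\mathbf g}(z-1),\mathbf x-\mathbf x(z-1)\rangle+\frac\alpha2\|\mathbf x-\mathbf x(z-1)\|^2.$$
4. Give the last $L$ rounds to one level $k\in\mathcal J$, in cyclic order. During a $k$-epoch, level $k$ uses its $k\Lambda$ calls to apply Lemma 2 to the first round of that epoch. The result is the anchor of the next $k$-epoch.

---

**Theorem 2** *Under Assumptions 1–3 with $\alpha>0$, Algorithm 1 uses one gossip step per round, with messages of $O(d\log\Gamma)$ bits. For every $i\in[n]$ and $k\in\mathcal J$,*

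$$\mathrm{RDR}(T,i)=O\left(nG\Lambda^{3/2}\sqrt{Jk}\,\Big(L(D+P_T^*)+\frac{e_kT}{k}\Big)+nGLH\ln J\right).$$

### 3.4. Minimax Rates and the Limit of the Black-Box Reduction

When a budget for the path-length is known, a single accuracy level suffices.

**Theorem 3** *Under Assumptions 1–3, suppose that $P_T^*\le C$ for a known $C\ge D$. There is a deterministic algorithm, using one gossip step per round with messages of $O(d\log\Gamma)$ bits, such that for every $i$,*

$$\mathrm{RDR}(T,i)=\tilde O\big(nG\,\Psi(\rho^{-1/2},C)\big).$$

Theorems 1 and 3 prove (2) on clustered cycles, whenever $B$ is large enough for Theorem 3 and $d$ is large enough for Theorem 1. The worst case is taken over the feasible sets and losses allowed by Assumptions 1 and 2. For strongly convex losses, not knowing the budget costs only logarithmic factors and an additive term.

**Theorem 4** *Under Assumptions 1–3 with $\alpha>0$, let $\mathcal J$ consist of the powers of two in $[T]$, including $1$. With $\Delta=\rho^{-1/2}$, Algorithm 1 satisfies, for every $i$,*

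$$\mathrm{RDR}(T,i)=\tilde O\Big(nG\min\big\{(HT)^{1/4}(\Delta(D+P_T^*))^{3/4},\ \kappa^{1/4}\Delta(D+P_T^*)\big\}+nG\Delta H\Big).$$

Finally, we show that the black-box reduction itself cannot reach this rate. Algorithm 1 of Wan (2025) fixes each learner's decision over blocks of $2L$ rounds, and queries local subgradients only at that decision. Every learner runs a copy of the same base algorithm on gossiped surrogate losses.

**Theorem 5** *Let $G=D=\alpha=1$ and $\beta=\infty$, and let $\mathcal K$ be the centered ball of diameter $1$. Consider Algorithm 1 of Wan (2025) with any deterministic base algorithm and any block length $2L$ dividing $T$. If $1\le C\le T/(2L)$ and $d\ge\lceil(T/(2LC))^{2/3}\rceil$, there are losses satisfying Assumption 2, and a choice of their subgradients, for which $P_T^*\le C$ and every learner has*

$$\mathrm{RDR}(T,i)\ge\tfrac1{21}\,nT^{1/3}(LC)^{2/3}.$$

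**Remark 2** Wan's choice of $L$ is at least $\Delta=\rho^{-1/2}$. The bound in Theorem 5 therefore exceeds the minimax rate by a factor of $(T/(\Delta C))^{1/12}$, up to logarithms. Algorithm 1 avoids this loss by continuing to query old local functions at points that it does not play.

## 4. Conclusion

For the restricted dynamic regret in high dimension, a network with bounded messages is polynomially harder than the corresponding delay. We have determined the minimax rate up to logarithmic factors on clustered cycles, with an upper bound that holds on all networks. Wan's reduction is nearly optimal for convex losses, while strongly convex losses admit a better rate than it can reach with a deterministic base algorithm. The logarithmic factors, and the rates below the dimension threshold of Theorem 1, are not determined here.

## Appendix A. Proof of Theorem 1

**Parameters.** If $\Delta C>DT$, replace $\Delta$ by $\Delta'=\min\{\Delta,T\}$ and $C$ by $DT/\Delta'\in[D,C]$. This changes neither $\Psi=DT$ nor $\lceil\mu\rceil=1$. If $\alpha=0$, replace it by a positive number small enough that $\mu$ is unchanged, $\alpha\le\beta$, and $\alpha D\le G$. We may thus assume that $\alpha>0$, $1\le\mu\le T$, and $\Psi=\Delta C\sqrt\mu$. Set

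$$m=\max\{1,\lfloor\mu/9\rfloor\},\qquad \delta=\min\{D,H/m\},\qquad s=\frac{\delta}{32\sqrt m},\qquad M=\lfloor C/\delta\rfloor.$$

Then $\mu/18\le m\le\mu$, and $M\delta\ge C/2$ because $C\ge\delta$. By (3),

$$Mm\Delta\le\Delta C\max\{m/D,\ m^2/H\}\le T.$$

We divide the first $Mm\Delta$ rounds into $M$ phases. Each phase has $m$ stages of $\Delta$ rounds. Any remaining rounds repeat the last losses.

Let $S=n^2BT$, which bounds the total number of transmitted bits, and let $N=16m^2S$. Put $\varepsilon=1/(8m)$ and $d_0=\lceil4\varepsilon^{-2}\ln N\rceil$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^{d_0}$ with

$$|\langle\mathbf v_a,\mathbf v_{a'}\rangle|\le\varepsilon\qquad(a\ne a').\tag{5}$$

Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $N(N-1)e^{-d_0\varepsilon^2/2}<1$. Since $m\le T$, a large enough $c_0$ ensures $d\ge md_0$.

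Split the first $md_0$ coordinates of $\mathbf x$ into layers $\mathbf x^{[1]},\dots,\mathbf x^{[m]}\in\mathbb R^{d_0}$. We choose the feasible set and the probes as follows.

- If $\beta=\infty$, let $\mathcal K=\{\mathbf x:\|\mathbf x\|\le D/2\}$ and $q_a(\mathbf y)=\|\mathbf y-s\mathbf v_a\|$.
- If $\beta<\infty$, let $\mathcal K$ consist of the points with $\|\mathbf x^{[r]}\|\le s$ for all $r$ and all other coordinates zero. Let $q_a(\mathbf y)=s-\langle\mathbf v_a,\mathbf y\rangle$.

In the second case, $q_a(\mathbf y)\ge\|\mathbf y-s\mathbf v_a\|^2/(2s)$ whenever $\|\mathbf y\|\le s$. So in both cases $q_a$ is convex and $1$-Lipschitz, and $q_a(s\mathbf v_a)=0$. Moreover, every layer $\mathbf y$ of a feasible point satisfies

$$q_a(\mathbf y)\ge0,\qquad\text{and}\qquad q_a(\mathbf y)\ge s/8\ \text{ if }\ \|\mathbf y-s\mathbf v_a\|\ge s/2.\tag{6}$$

**Losses.** For each phase, draw new independent and uniformly random tables $\pi_1,\dots,\pi_m:[N]\to[N]$. Define pointers by $a_0=1$ and $a_r=\pi_r(a_{r-1})$. The learners in $\mathcal V_1$ *own* the odd indices in $[m]$, those in $\mathcal V_2$ own the even indices, and the others own none.

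With $c_r=(2(m-r)+1)\alpha s$ for $r\in[m]$, define the links

$$h_r(\mathbf x)=\max_{a\in[N]}\Big\{(c_r+\alpha s)\langle\mathbf v_a,\mathbf x^{[r-1]}\rangle-c_r\langle\mathbf v_{\pi_r(a)},\mathbf x^{[r]}\rangle\Big\},\qquad 2\le r\le m.$$

Let $\lambda=1/(16\alpha m^2)$, and let

$$\tilde h_r(\mathbf x)=\min_{\mathbf y}\Big\{h_r(\mathbf y)+\frac{\|\mathbf x-\mathbf y\|^2}{2\lambda}\Big\}$$

be the Moreau envelope of $h_r$. The first link is linear: $\tilde h_1(\mathbf x)=-c_1\langle\mathbf v_{a_1},\mathbf x^{[1]}\rangle$. Write $\nu=|\mathcal V_1|=|\mathcal V_2|$. In every round of stage $k$, learner $j$ receives

$$f_{t,j}(\mathbf x)=\frac\alpha2\|\mathbf x\|^2+\frac n\nu\sum_{r\text{ owned by }j}\tilde h_r(\mathbf x)+\mathbb 1\{j\text{ owns }k\}\,\frac G4\,q_{a_k}(\mathbf x^{[k]}).\tag{7}$$

These functions are $\alpha$-strongly convex. Each envelope is $1/\lambda$-smooth, depends only on its two layers, and has its gradient in the convex hull of the slopes of $h_r$. Links of the same parity involve disjoint layers, and each layer of each slope has norm at most $2m\alpha s$. Hence the subgradients of (7) on $\mathcal K$ have norm at most

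$$\frac{\alpha D}2+4\cdot2m\alpha s\sqrt m+\frac G4=\frac{\alpha D}2+\frac{\alpha m\delta}4+\frac G4\le G.$$

If $\beta<\infty$, the probe is affine. Then (7) is $\alpha$-smooth for $m=1$. For $m\ge2$ we have $m\le\sqrt\kappa/9$, so its smoothness constant is at most $\alpha+4/\lambda\le65\alpha m^2\le\beta$.

**The minimizer.** Let $\mathbf x^\star\in\mathcal K$ have layers $s\mathbf v_{a_1},\dots,s\mathbf v_{a_m}$ and zeros elsewhere. Fix $r\ge2$, write $c=c_r$ and $b=c_r+\alpha s$, and let $\mathbf g$ be the slope of the piece $a=a_{r-1}$ of $h_r$. We claim that $\nabla\tilde h_r(\mathbf x^\star)=\mathbf g$. By the optimality condition for the envelope, it suffices to show that $\mathbf g\in\partial h_r(\mathbf x^\star-\lambda\mathbf g)$.

Layers $r-1$ and $r$ of $\mathbf x^\star-\lambda\mathbf g$ are $(s-\lambda b)\mathbf v_{a_{r-1}}$ and $(s+\lambda c)\mathbf v_{a_r}$. Put $X=b(s-\lambda b)$ and $Y=c(s+\lambda c)$. Since $0<c<b\le2m\alpha s$,

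$$X-Y=\alpha s^2-\lambda(b^2+c^2)\ge\frac{\alpha s^2}2,\qquad X+Y\le s(b+c)\le4m\alpha s^2.$$

In particular, $X>Y>0$. At this point, the piece $a_{r-1}$ has value $X-Y$. By (5), any other piece $a$ has value

$$X\langle\mathbf v_a,\mathbf v_{a_{r-1}}\rangle-Y\langle\mathbf v_{\pi_r(a)},\mathbf v_{a_r}\rangle\le\varepsilon(X+Y)\le\frac{\alpha s^2}2.$$

This bound also holds when $\pi_r(a)=a_r$. The claim follows.

Let $F(\mathbf x)=\frac\alpha2\|\mathbf x\|^2+\sum_r\tilde h_r(\mathbf x)$. For $r<m$, layer $r$ of $\nabla F(\mathbf x^\star)$ is

$$(\alpha s-c_r+c_{r+1}+\alpha s)\mathbf v_{a_r}=\mathbf 0,$$

and layer $m$ is $(\alpha s-c_m)\mathbf v_{a_m}=\mathbf 0$. Thus $\mathbf x^\star$ is the unique minimizer of $F$.

In stage $k$, the global loss is $f_t(\mathbf x)=nF(\mathbf x)+\frac{\nu G}4q_{a_k}(\mathbf x^{[k]})$. By (6), its unique minimizer over $\mathcal K$ is $\mathbf x^\star$ throughout the phase, and

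$$f_t(\mathbf x)-f_t(\mathbf x^\star)\ge\frac{nG}{16}\,q_{a_k}(\mathbf x^{[k]})\qquad(\mathbf x\in\mathcal K).\tag{8}$$

Assumption 2 therefore holds. Since $\|\mathbf x^\star\|=\delta/32$, every realization has $P_T^*\le M\delta/16\le C$.

**The regret.** We use the following lemma, proved in Appendix B.

**Lemma 4** *In any round $t$ of an odd stage $k$, every $i\in\mathcal V_2$ satisfies*

$$\Pr\big[\|\mathbf x_i(t)^{[k]}-s\mathbf v_{a_k}\|\ge s/2\big]\ge1/2.$$

By (6) and (8), each such round contributes at least $nGs/256$ in expectation. All other rounds contribute nonnegative amounts. Therefore,

$$\mathbb E[\mathrm{RDR}(T,i)]\ge M\cdot\frac m2\cdot\Delta\cdot\frac{nGs}{256}=\frac{nG\Delta M\delta\sqrt m}{2^{14}}\ge\frac{nG\Delta C\sqrt\mu}{2^{18}}.$$

The tables are independent of the algorithm's randomness, so some fixed choice of them attains this bound. ∎

## Appendix B. Proof of Lemma 4

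Condition on the algorithm's randomness and on the tables of earlier phases. The algorithm is then deterministic, and its state at the start of the phase is fixed.

Let $\Pi_1$ and $\Pi_2$ be the collections of odd and even tables. For $\sigma\in\{1,2\}$, let $W_k^\sigma$ list all messages sent by learners in $\mathcal V_\sigma$ during stage $k$. Define

$$\mathcal H_k=(\pi_1,\dots,\pi_k,\ W_1^1,W_1^2,\dots,W_k^1,W_k^2),$$

with $\mathcal H_0$ trivial. Learners outside $\mathcal V_1\cup\mathcal V_2$ have nonrandom losses. Hence $\mathcal H_k$ determines every message of the first $k$ stages. It also determines $a_1,\dots,a_k$.

**Locality.** We claim that the decisions and messages of $\mathcal V_\sigma$ in stage $k$ are functions of $(\mathcal H_{k-1},\Pi_\sigma)$.

The losses of $\mathcal V_\sigma$ up to this stage are such functions. Indeed, it receives the probe for $a_k=\pi_k(a_{k-1})$ only if it owns $k$.

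We now show by induction on $h\in[\Delta]$ that, for every learner at distance at least $h$ from the other group, its decision and messages in the $h$-th round of the stage are such functions. This learner is outside the other group, so its losses have the required form. Its incoming messages from earlier stages are determined by $\mathcal H_{k-1}$. Those from rounds $h'<h$ of the current stage came from learners at distance at least $h-1\ge h'$, to which the induction hypothesis applies. This proves the claim.

**Conditional independence.** We next show by induction that $\Pi_1$ and $\Pi_2$ are independent given $\mathcal H_k$. This is true for $k=0$.

Let $\mathcal V_\sigma$ own $k$, and let $\mathcal V_{\sigma'}$ be the other group. Given $\mathcal H_{k-1}$, passing to $\mathcal H_k$ reveals $(\pi_k,W_k^\sigma)$, a function of $\Pi_\sigma$, and $W_k^{\sigma'}$, a function of $\Pi_{\sigma'}$. This preserves independence. With $V=(\mathcal H_{k-1},W_k^{\sigma'})$, it also gives

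$$\mathrm{Law}(\Pi_{\sigma'}\mid\mathcal H_k)=\mathrm{Law}(\Pi_{\sigma'}\mid V),\qquad \mathrm{Law}(a_k\mid V)=\mathrm{Law}(a_k\mid\mathcal H_{k-1}).\tag{9}$$

**The next pointer is nearly uniform.** Let $\epsilon_k$ be the expected total variation distance between $\mathrm{Law}(a_k\mid\mathcal H_{k-1})$ and the uniform distribution on $[N]$. Then $\epsilon_1=0$.

For $k<m$, let $\tau(V,a)\in[0,1]$ be the total variation distance between $\mathrm{Law}(\pi_{k+1}(a)\mid V)$ and the uniform distribution. Since $\mathcal H_k$ determines $a_k$, the two identities in (9) yield

$$\epsilon_{k+1}=\mathbb E[\tau(V,a_k)]\le\epsilon_k+\frac1N\sum_{a=1}^N\mathbb E[\tau(V,a)].$$

The variable $V$ consists of tables independent of $\pi_{k+1}$ and at most $S$ further bits. The entries of $\pi_{k+1}$ are independent, so the mutual information in nats satisfies

$$\sum_aI(\pi_{k+1}(a);V)\le I(\pi_{k+1};V)\le S.$$

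By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_a\mathbb E[\tau(V,a)]\le\sqrt{\frac S{2N}}\le\frac1{4m}.$$

Thus $\epsilon_k\le1/4$ for all $k\le m$.

Finally, let $k$ be odd and $i\in\mathcal V_2$. Given $\mathcal H_{k-1}$, the decision $\mathbf x_i(t)$ depends only on $\Pi_2$ and $a_k$ depends only on $\Pi_1$, so they are conditionally independent. By (5), the points $s\mathbf v_a$ are at least $s$ apart. At most one of them is at distance less than $s/2$ from $\mathbf x_i(t)^{[k]}$. The probability that it is $s\mathbf v_{a_k}$ is at most $1/N+\epsilon_k\le1/2$. ∎

## Appendix C. Proof of Lemma 1

Let $\gamma=\xi Y/\sqrt d$, and round $\mathbf y_i/\gamma$ to the nearest integer vector $\mathbf k_i$. Then $\|\gamma\mathbf k_i-\mathbf y_i\|\le\xi Y$ and $\|\mathbf k_i\|\le2\sqrt d/\xi$. It suffices for every learner to recover $\sum_i\mathbf k_i$ exactly.

Let $X^0=X^{-1}$ have rows $\mathbf k_i^\top$, and let every row of $\bar X$ be their average. The accelerated gossip iteration of Liu and Morse (2011) is

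$$X^{j+1}=(1+\theta)PX^j-\theta X^{j-1},\qquad\theta=\Big(1+\sqrt{1-\sigma_2^2(P)}\Big)^{-1}.$$

Proposition 1 of Ye et al. (2023), restated as Lemma 2 in Wan (2025), gives

$$\|X^L-\bar X\|_F\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt\rho\big)^L\|X^0-\bar X\|_F.$$

Some $L=O(\rho^{-1/2}\Lambda)$ makes this at most $1/(8n)$.

Rounding the messages replaces $PX^j$ by $P(X^j+E^j)$. For each eigenvalue $\omega\in[0,1]$ of $P$, both roots of $z^2-(1+\theta)\omega z+\theta$ have modulus at most one. A perturbation of an iterate is therefore amplified by at most $j+1$ after $j$ further steps. The total effect on $X^L$ is at most $2L^2\max_j\|E^j\|_F$, which is at most $1/(8n)$ if entries are sent to precision $1/(16nL^2\sqrt{nd})$.

The same estimate bounds all iterates by $O(L\sqrt{nd}/\xi)$, so $O(\log(\Gamma L))$ bits per entry suffice. Each learner multiplies its final row by $n$. The result is within $1/4$ of $\sum_i\mathbf k_i$, and rounding recovers the sum. ∎

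## Appendix D. Proof of Lemma 2

We use Proposition 4 of Schmidt et al. (2011), specialized to exact projections. Let $\Phi$ be $\alpha'$-strongly convex and $\beta'$-smooth, let $\mathbf x_\Phi$ minimize it over a closed convex set $\mathcal X$, and let $q=\sqrt{\alpha'/\beta'}<1$. Starting from $\mathbf x_0=\mathbf y_0\in\mathcal X$, iterate

$$\mathbf x_j=\mathrm{Proj}_{\mathcal X}\Big(\mathbf y_{j-1}-\frac{\nabla\Phi(\mathbf y_{j-1})+\boldsymbol\zeta_j}{\beta'}\Big),\qquad\mathbf y_j=\mathbf x_j+\frac{1-q}{1+q}(\mathbf x_j-\mathbf x_{j-1}).$$

With $E_j=\Phi(\mathbf x_j)-\Phi(\mathbf x_\Phi)$, their result states that

$$\sqrt{E_j}\le(1-q)^{j/2}\sqrt{2E_0}+\sqrt{2/\alpha'}\sum_{l=1}^j(1-q)^{(j-l)/2}\|\boldsymbol\zeta_l\|.$$

If all errors have norm at most $\zeta$, strong convexity then gives

$$\|\mathbf x_j-\mathbf x_\Phi\|\le2e^{-qj/2}\sqrt{E_0/\alpha'}+\frac{4\zeta}{q\alpha'}.\tag{10}$$

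Write $\phi_i=f_{t,i}$ and $\phi=\frac1n\sum_i\phi_i$, and start at $\mathbf x_0=\mathbf 0$. In both cases below, $q=1/(\sqrt2k)$ and each iteration uses one averaging call.

**Case $k\ge\sqrt\kappa$.** Take $\Phi=\phi$, $\mathcal X=\mathcal K$, $\alpha'=\alpha$, and $\beta'=2\alpha k^2$. Then $\mathbf x_\Phi=\mathbf x^*(t)$ and $E_0\le GD$. Every $\mathbf y_j$ is within $D$ of $\mathcal K$, so the local gradients there have norm at most $G+\beta D\le2Gk^2$. Averaging them gives $\zeta\le2\xi Gk^2$.

**Case $k<\sqrt\kappa$.** Let $\lambda=1/(\alpha k^2)$, and define

$$\phi_i^\lambda(\mathbf x)=\min_{\mathbf y\in\mathcal K}\Big\{\phi_i(\mathbf y)+\frac{\|\mathbf y-\mathbf x\|^2}{2\lambda}\Big\}.$$

Denote the minimizing point by $\mathrm{prox}_i(\mathbf x)$. The envelope $\phi_i^\lambda$ has gradient $(\mathbf x-\mathrm{prox}_i(\mathbf x))/\lambda$. It is $1/\lambda$-smooth and strongly convex with modulus $\alpha/(1+\alpha\lambda)\ge\alpha/2$.

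Take $\Phi=\frac1n\sum_i\phi_i^\lambda$, $\mathcal X=\mathbb R^d$, $\alpha'=\alpha/2$, and $\beta'=1/\lambda$. A gradient step is then the average of the points $\mathrm{prox}_i(\mathbf y_{j-1})\in\mathcal K$, so $\zeta\le\xi D/\lambda\le\xi Gk^2$. Also,

$$E_0\le\frac1n\sum_i\big(\phi_i(\mathbf 0)-\min_{\mathcal K}\phi_i\big)\le GD.$$

The point $\mathbf x_\Phi$ equals the average of its proximal points, so it lies in $\mathcal K$. On $\mathcal K$, Lipschitz continuity gives $\phi-\lambda G^2/2\le\Phi\le\phi$. Consequently,

$$\frac\alpha2\|\mathbf x_\Phi-\mathbf x^*(t)\|^2\le\phi(\mathbf x_\Phi)-\phi(\mathbf x^*(t))\le\frac{\lambda G^2}2,$$

which means that $\|\mathbf x_\Phi-\mathbf x^*(t)\|\le H/k$.

In both cases, (10) with $j=k\Lambda$, $D\le H$, and $k\le T\le\Gamma/4$ gives

$$\|\mathbf x_j-\mathbf x_\Phi\|\le3He^{-\Lambda/3}+12\xi Hk^3\le\frac{4H}\Gamma\le\frac DT.$$

We output $\mathbf p=\mathrm{Proj}_{\mathcal K}(\mathbf x_j)$. Projection does not increase the distance to $\mathbf x^*(t)$. ∎

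## Appendix E. Proof of Lemma 3

Let $w=R^{-1/2}$, $a=D/T$, and $r_j=\|\mathbf x_j-\mathbf p\|$. At distance $r>0$ from $\mathbf p$, the Hessian of $\psi$ has radial eigenvalue $1/(r+a)$ and tangential eigenvalue $\ln(1+r/a)/r\ge1/(r+a)$. At $\mathbf p$ it equals $I/a$. Hence

$$B_\psi(\mathbf x_{j+1},\mathbf x_j)\ge\frac{\|\mathbf x_{j+1}-\mathbf x_j\|^2}{2(a+r_j+r_{j+1})},$$

and therefore

$$w\langle\mathbf g_j,\mathbf x_j-\mathbf x_{j+1}\rangle-B_\psi(\mathbf x_{j+1},\mathbf x_j)\le\frac{w^2}2(a+r_j+r_{j+1}).$$

The optimality condition of (4) gives

$$w\langle\mathbf g_j,\mathbf x_{j+1}-\mathbf u_j\rangle\le w^2(U-r_{j+1})+B_\psi(\mathbf u_j,\mathbf x_j)-B_\psi(\mathbf u_j,\mathbf x_{j+1})-B_\psi(\mathbf x_{j+1},\mathbf x_j).$$

Combining these inequalities, we obtain

$$w\langle\mathbf g_j,\mathbf x_j-\mathbf u_j\rangle\le B_\psi(\mathbf u_j,\mathbf x_j)-B_\psi(\mathbf u_j,\mathbf x_{j+1})+w^2\Big(U+\frac{a+r_j-r_{j+1}}2\Big).\tag{11}$$

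Suppose that there are $l\le R$ steps. We have $\psi(\mathbf x_1)=0$, $\nabla\psi(\mathbf x_1)=\mathbf 0$, and $\|\nabla\psi\|\le\ln(1+T)$ on $\mathcal K$. The Bregman terms in (11) thus sum to at most

$$\psi(\mathbf u_l)-\sum_{j=2}^l\langle\nabla\psi(\mathbf x_j),\mathbf u_j-\mathbf u_{j-1}\rangle\le(U+Q)\ln(1+T).$$

Since $r_1=0$, the remaining terms sum to at most $U+a/2$. Dividing by $w$ and using $1+\ln(1+T)\le\Lambda$ proves the lemma. ∎

## Appendix F. Proof of Theorem 2

If $2L>T$, there is no communication, and the regret is at most $2nGDL$. Otherwise, Lemma 1 gives messages of $O(d\log\Gamma)$ bits and ensures that all learners play the same point. The function $\ell_{z-2}$ is computed during block $z-1$, so steps 1 and 2 are well defined.

Let $\mathbf u(z)$ be the global minimizer in the first round of block $z$. Strong convexity and Lemma 1 give

$$\sum_{t\in\text{block }z}\big(f_t(\mathbf x(z))-f_t(\mathbf u(z))\big)\le2nL\big(\ell_z(\mathbf x(z))-\ell_z(\mathbf u(z))+\xi GD\big).$$

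Within a block, $\|\mathbf u(z)-\mathbf x^*(t)\|$ is at most the path-length of that block. Replacing $\mathbf u(z)$ by $\mathbf x^*(t)$ therefore costs at most $2nGLP_T^*$ in total. The leftover rounds cost at most $2nGDL$, and $\xi T\le1$. Hence

$$\mathrm{RDR}(T,i)\le2nL\sum_{z=1}^Z\big(\ell_z(\mathbf x(z))-\ell_z(\mathbf u(z))\big)+3nGL(D+P_T^*).\tag{12}$$

On $\mathcal K$, we have $\|\nabla\ell_z\|\le(1+\xi)G+\alpha D\le3G$ and $\nabla^2\ell_z=\alpha I$. Thus $\ell_z$ is $\eta$-exp-concave for $\eta=\alpha/(9G^2)$. On such losses, exponential weighting with rate $\eta$ has regret at most $\eta^{-1}\ln J$ to each expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Applying this to both parities gives

$$\sum_{z=1}^Z\big(\ell_z(\mathbf x(z))-\ell_z(\mathbf x^k(z))\big)\le18GH\ln J.\tag{13}$$

It remains to bound the regret of expert $k$. Let $Q_j$ be the path-length of the minimizers in the $j$-th $k$-epoch, including the step into the next epoch if there is one. Then $\sum_jQ_j\le P_T^*$.

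Let $U_j$ be the largest distance between the anchor and a comparator $\mathbf u(z)$ of that epoch. We have $U_1\le D$. For $j\ge2$, Lemma 2 gives

$$U_j\le e_k+D/T+Q_{j-1}+Q_j.$$

There are at most $T$ epochs, and at most $Z/R_k\le T/(2Lk)$ of them have $j\ge2$. Convexity and Lemma 3, applied to each parity in each epoch, yield

$$\begin{aligned}\sum_{z=1}^Z\big(\ell_z(\mathbf x^k(z))-\ell_z(\mathbf u(z))\big)&\le6G\Lambda\sqrt{R_k}\sum_j\Big(U_j+Q_j+\frac DT\Big)\\&\le6G\Lambda\sqrt{Jk\Lambda}\,\Big(3(D+P_T^*)+\frac{e_kT}{2Lk}\Big).\end{aligned}\tag{14}$$

Substituting (13) and (14) into (12) proves the theorem. ∎

## Appendix G. Proofs of Theorems 3 and 4

Throughout, $\Delta=\rho^{-1/2}$, so $L=O(\Delta\Lambda)$.

**Theorem 3.** If $\Delta C\ge DT$, any algorithm has regret at most $nGDT=nG\Psi$. Otherwise, $1\le\mu\le T$, and there are two cases.

Suppose first that $\mu=DT/(\Delta C)$, which includes the case $\alpha=0$. The claimed rate is then that of Wan (2025, Theorem 7). To obtain it with finite messages, keep the blocks and step 3 of Algorithm 1, but drop the quadratic term from $\ell_z$. Inequality (12) still holds.

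On each parity, play projected online gradient descent with step size $\eta$. Its dynamic regret is $O(D(D+C)/\eta+\eta G^2Z)$ (Zinkevich, 2003, Theorem 2). Tuning $\eta$ gives

$$\mathrm{RDR}(T,i)=O\big(nG\sqrt{DTLC}+nGLC\big)=\tilde O(nG\Psi).$$

In the other case, $\alpha>0$, and we run Algorithm 1 with $\mathcal J=\{k\}$ for $k=\lceil\mu\rceil$. Either $k\ge\sqrt\kappa$ and $e_k=0$, or $k^2\ge HT/(\Delta C)$. Both alternatives give $e_kT/k\le\Delta C$. Since $\ln J=0$ and $k\le2\mu$, Theorem 2 gives $\tilde O(nG\Delta C\sqrt\mu)$. ∎

**Theorem 4.** Put $C=D+P_T^*$ and $\mu'=\min\{\sqrt{HT/(\Delta C)},\sqrt\kappa\}$. The claimed bound is $\tilde O(nG\Delta C\sqrt{\mu'}+nG\Delta H)$. Note that $J\le1+\log_2T$.

- If $\mu'<1$, then $DT\le HT\le\Delta C\sqrt{\mu'}$, so the trivial bound suffices.
- If $1\le\mu'\le T/2$, apply Theorem 2 with a power of two $k\in[\mu',2\mu']$. As above, $e_kT/k\le\Delta C$.
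- If $\mu'\ge1$ and $\mu'>T/2$, apply Theorem 2 with the largest $k\in\mathcal J$. Then $T/2<k\le2\mu'$ and $e_kT/\sqrt k\le2H$.

Each case gives the claimed bound. ∎

## Appendix H. Proof of Theorem 5

We give all learners the same losses and subgradients. A gossip step leaves identical vectors unchanged, and the base algorithm is deterministic. All learners therefore play the same point in each block, and this point depends only on subgradients from earlier blocks.

Let $Z=T/(2L)$ and $m=\lceil(Z/C)^{2/3}\rceil\le Z$. Form $M=\lfloor Z/m\rfloor$ phases of $m$ blocks, and repeat the last loss in any remaining rounds. Within a phase, we use the resisting oracle of Nemirovski and Yudin (1983) for the fixed local loss

$$f(\mathbf x)=\frac12\|\mathbf x\|^2+\frac12\max_{l\in[m]}\langle\mathbf w_l,\mathbf x\rangle,$$

where the $\mathbf w_l$ are signed standard basis vectors on distinct coordinates. This loss satisfies Assumption 2.

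Let $\mathbf y_k$ be the decision in the $k$-th block of the phase. Choose $\mathbf w_k$ on the unused coordinate where $\mathbf y_k$ is largest in absolute value, with the sign that makes $\langle\mathbf w_k,\mathbf y_k\rangle\ge0$. Every later choice then satisfies $\langle\mathbf w_l,\mathbf y_k\rangle\le\langle\mathbf w_k,\mathbf y_k\rangle$.

The maximum at $\mathbf y_k$ is thus attained at some $l\le k$. The vector $\mathbf y_k+\mathbf w_l/2$ is a valid subgradient whatever the later choices are, and we return it throughout the block. Also, $f(\mathbf y_k)\ge0$.

The minimizer of $f$ is $-\frac1{2m}\sum_l\mathbf w_l$. It has norm $1/(2\sqrt m)$, so it is feasible, and its value is $-1/(8m)$. Hence

$$P_T^*\le M/\sqrt m\le Z/m^{3/2}\le C.$$

Each phase contributes regret at least $n\cdot2Lm/(8m)=nL/4$. Since $M\ge Z/(2m)\ge Z^{1/3}C^{2/3}/4$,

$$\mathrm{RDR}(T,i)\ge\frac{nLZ^{1/3}C^{2/3}}{16}\ge\frac{nT^{1/3}(LC)^{2/3}}{21}.\qquad∎$$
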